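\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\operatorname{ind}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\title[Transcendence of the batch sojourn time transform]{On the differential transcendence of the batch sojourn time transform in the $M^{[X]}/M/1$ Processor Sharing queue with geometric batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
We study how explicit the Laplace transform of the sojourn time of a batch can be made in the stationary $M^{[X]}/M/1$ processor sharing queue with geometric batches. Guillemin, Simonian, Nasri and Quintuna Rodriguez have expressed this transform through double integrals of an implicit function. We reduce it to a single integral of an elementary function, and we prove that this integral has no closed form in the following sense. For every load in $(0,1)$ and every geometric parameter in $(0,1)$, the transform satisfies no algebraic differential equation, even if the coefficients may be arbitrary multivalued analytic functions with countably many singular points. Moreover, its continuation through its cut has a natural boundary. The transform for a single job is, by contrast, hypergeometric. The proof follows the collisions between the zeros of an exponential trinomial.
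\end{abstract}

\keywords{Batch arrivals; Processor sharing; Sojourn time; Differential transcendence; Natural boundary.}

\maketitle

\section{Introduction}

The system studied in this paper is the $M^{[X]}/M/1$-PS queue. Batches of jobs arrive at the epochs of a Poisson process with rate $\rho$, service times are exponential with mean $1$, and a server of unit speed works at the same rate on all jobs present. The batch size $B$ is geometric, that is, $\P(B=b)=q_b=(1-q)q^{b-1}$ for $b\geq 1$. We assume throughout that
\[
0<q<1, \qquad 0<\rho<1-q,
\]
and that the queue is stationary. We write $W$ for the sojourn time of a job and $\Omega$ for that of a batch, which ends when the last job of the batch leaves. Their Laplace transforms are $W^*(s)$ and $\Omega^*(s)$.

The law of $W$ is well understood. Its study for single arrivals goes back to Coffman \emph{et al.} \cite{CMT}; see also Flatto \cite{Flatto} for the closely related random order of service. Geometric batches are treated in \cite{GQS}. The transform is a hypergeometric integral which is analytic outside a real segment, and its jump across this cut is explicit. Inversion along the cut gives the distribution.

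For a batch, Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{GSNQ} have computed $\Omega^*$ by solving a partial differential equation and an infinite triangular system. Their formula contains double integrals of a function $\Theta$ defined by an equation of the form $1-\Theta+w\Theta^{\mu}=0$, where $\mu$ depends on $s$. In \cite{asymp}, assuming that the transforms involved extend to the cut plane, they show that $\Omega$ and $W$ have tails of the same order. One might therefore hope that $\Omega^*$, or at least its jump, simplifies to an expression comparable with that for a job. To our knowledge, neither a simplification nor an obstruction has been published.

Our purpose is to find how far the formula of \cite{GSNQ} can be improved. We first reduce it to one integral of an elementary function. This shows that $\Omega^*$ is indeed analytic in the cut plane. Our main result, Proposition~\ref{main}, is that the last integral cannot be removed: \emph{for all $\rho$ and $q$ as above, $\Omega^*$ satisfies no algebraic differential equation whose coefficients are analytic functions, possibly multivalued, with countably many singular points}. The same holds for its jump across the right half of the cut. This excludes every finite expression in elementary functions, Gamma functions and Gauss hypergeometric functions with parameters and argument algebraic in $s$. It still does so if one may afterwards take primitives, solve differential equations and apply the function $\Theta$.

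The method is as follows. The integrand has poles at the zeros of a sum of three exponentials. When $s$ is continued through the cut, poles lying on opposite sides of the contour collide, and the collisions accumulate along a half-line. Turning around them produces branches which converge to a given branch while differing from it by faster and faster exponentials. The solutions of an algebraic differential equation of minimal degree cannot behave in this way.

Differential transcendence has been proved for walks and for reflected Brownian motion in a quadrant \cite{DHRS,BEFHR}, by the Galois theory of difference equations; no such equation is used here. Our class of coefficients is due to Khovanskii \cite{Khov}. Pinching of a contour is the classical Picard--Lefschetz mechanism. The idea that singularities of integrals may accumulate on a natural boundary appears in Nickel's study of the Ising susceptibility \cite{Nickel}, and dense branching is used as an obstruction to first integrals in \cite{CK}.

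Section~\ref{Sec:Int} defines closed forms and gives the integral representation. In Section~\ref{Sec:Cont} we continue the integral through the cut, and in Section~\ref{Sec:Coll} we construct the converging branches. The main results are proved in Section~\ref{Sec:Batch}, and Section~\ref{Sec:Concl} gathers some final remarks. Two technical lemmas are proved in the Appendix.

\section{Notation and integral representation}
\label{Sec:Int}

\subsection{Closed forms}

A point is \emph{singular} for an analytic germ if it is the end of a path such that the germ can be continued along every proper initial part of the path, but not along the whole path. An \emph{$\cS$-function} is a germ with at most countably many singular points. Meromorphic functions on $\C$ are examples. The class is stable under differentiation, integration, composition, substitution into meromorphic functions of several variables, and the solution of algebraic equations and of linear differential equations \cite[Theorem~3]{Khov}.

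We say that a germ $y$ has a \emph{closed form} if
\begin{equation}
\label{ADE}
\mathcal{P}\big(s;y,y',\ldots,y^{(d)}\big)=0
\end{equation}
for some nonzero polynomial $\mathcal{P}(s;y_0,\ldots,y_d)$ whose coefficients are $\cS$-functions of $s$.

This definition is deliberately generous. It covers all $\cS$-functions and all solutions of algebraic differential equations. Since differential algebraicity is transitive, a solution of \eqref{ADE} whose coefficients have closed forms has a closed form as well. Hence closed forms are stable under arithmetic operations, primitives, and substitution into exponential, logarithmic, elliptic or modular functions. If $w$ and $\mu$ have closed forms, so does a root of $1-\Theta+w\Theta^\mu=0$, as one sees by differentiating $\log(\Theta-1)=\log w+\mu\log\Theta$ and eliminating $\log\Theta$.

\subsection{Resolution of the recurrence relations}

Let $e^*_{n,b}(s)$ be the transform of the sojourn time of a batch of size $b\geq1$ which finds $n\geq 0$ jobs. Conditioning on the first event gives \cite[Proposition~1]{GSNQ}
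\begin{multline}
\label{rec}
(n+b)(s+\rho+1)e^*_{n,b}=\mathbf{1}_{\{b=1\}}+\mathbf{1}_{\{b\geq2\}}\,b\,e^*_{n,b-1}+n\,e^*_{n-1,b}\\
+(n+b)\rho\sum_{m\geq1}q_m e^*_{n+m,b}.
\end{multline}
Set
\[
r=\sqrt{\frac{\rho}{1-q}}\in(0,1), \qquad a=\frac{q}{1-q}>0 .
\]
We have $\Omega^*=\sum_{n,b}\P(N=n)\,q_b\,e^*_{n,b}$, where the stationary number $N$ of jobs satisfies $\P(N=0)=1-r^2$ and $\P(N=n)=(1-r^2)\rho(\rho+q)^{n-1}$ for $n\geq1$.

We replace $s$ with the variables $c$, $\zeta$ and $\nu$ defined by
\begin{equation}
\label{defzeta}
c=\frac{s+1-q+\rho}{r(1-q)}=\zeta+\frac1\zeta, \qquad \nu=\zeta^2,
\end{equation}
and we write $s=s(\zeta)$. For $s>0$ we choose the root $\zeta\in(0,r)$. The segment $c\in[-2,2]$ corresponds to the \emph{cut} $[\sigma^-,\sigma^+]$, where $\sigma^\pm=-(\sqrt{1-q}\mp\sqrt\rho)^2$. Define
\[
X(t)=A_1e^{t}+A_2e^{\nu t},\qquad Y(t)=\zeta A_1e^{t}+\zeta^{-1}A_2e^{\nu t},
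\]
with
\[
A_1=\frac{1-r\zeta}{1-\nu},\qquad A_2=\frac{\zeta(r-\zeta)}{1-\nu},
\]
so that
\begin{equation}
\label{XY}
X(0)=1,\quad Y(0)=r,\quad X'=\zeta(cX-Y),\quad Y'=\zeta X .
\end{equation}
Formula \eqref{enb} below was suggested by the branching process description of processor sharing \cite{Yashkov,Gri}, but we check it directly.

\begin{prop}
\label{integral}
For $s>0$ and with $M=r(1-q)X+qY$,
\begin{equation}
\label{enb}
e^*_{n,b}(s)=br\zeta\int_0^\infty\frac{Y^n(Y-r)^{b-1}X}{M^{n+b+1}}\,dt
\end{equation}
and
\begin{equation}
\label{Omega}
\Omega^*(s)=\int_0^\infty K(\zeta,t)\,dt,\qquad K(\zeta,t)=\frac{(1-r^2)\zeta}{r(1-q)}\,\frac{X^2}{(X-rY)(X+a)^2}.
\end{equation}
\end{prop}

\begin{proof}
Since $A_1,A_2>0$, the function $Y$ increases from $r$ to $\infty$. Moreover, $rX-Y=(r-\zeta)A_1(e^t-e^{\nu t})\geq0$, so that $f=Y/M$ lies in $(0,1]$. The right-hand side of \eqref{enb} equals $\int_0^\infty f^{n+b+1}\,d\big[(1-r/Y)^b\big]$ and therefore lies in $[0,1]$.

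We have $\sum_m q_mf^m=Y/(rX)$, and \eqref{XY} gives
\[
M'=\zeta X\Big(s+\rho+1-\rho\sum_{m\geq1}q_mf^m\Big).
\]
The function $brY^n(Y-r)^{b-1}M^{-n-b}$ equals $\mathbf{1}_{\{b=1\}}$ at $t=0$ and vanishes at infinity. Integrating its derivative shows that the right-hand side of \eqref{enb} satisfies \eqref{rec}. After division by $(n+b)(s+\rho+1)$, the right-hand side of \eqref{rec} is a contraction for the supremum norm, with ratio $(\rho+1)/(s+\rho+1)$. The bounded solution is thus unique, which proves \eqref{enb}. Equation \eqref{Omega} follows from
\[
\sum_{n\geq0}\P(N=n)f^n=\frac{(1-r^2)X}{X-rY},\qquad
\sum_{b\geq1}\frac{bq_b(Y-r)^{b-1}}{M^{b+1}}=\frac{1}{r^2(1-q)(X+a)^2}. \qedhere
\]
\end{proof}

\begin{corol}
\label{cutplane}
The transform $\Omega^*$ extends analytically to $\C\setminus[\sigma^-,\sigma^+]$.
\end{corol}

\begin{proof}
For $s>0$, put $X=e^\tau$ and $y=Y/X$. By \eqref{XY},
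\begin{equation}
\label{Omega2}
\Omega^*(s)=\frac{1-r^2}{r(1-q)}\int_0^\infty\frac{e^\tau}{(e^\tau+a)^2}\,\frac{d\tau}{(1-ry)(c-y)},
\end{equation}
where $dy/d\tau=-y+1/(c-y)$ and $y(0)=r$. Consider this differential equation for complex $c$, in the form
\[
y(\tau)=re^{-\tau}+\int_0^\tau\frac{e^{u-\tau}}{c-y(u)}\,du .
\]
If $|c|>2$, then $|c-y|>1$ as long as $|y|\leq 1$, so $y$ never leaves the unit disk.

If $\Im c>0$, then $1/(c-y)$ has negative imaginary part as long as $\Im y<\Im c$, so $\Im y\leq0$ at all times. Hence $|c-y|\geq\Im c$ and $y$ is bounded. It follows that $\Im y\leq-\epsilon(1-e^{-\tau})$ for some $\epsilon>0$. Since $y$ is close to $r$ for small $\tau$, the modulus of $1-ry$ is bounded below. The case $\Im c<0$ is symmetric.

These three cases cover $\C\setminus[-2,2]$, the bounds are locally uniform in $c$, and $y(\tau)$ is analytic in $c$. The integral \eqref{Omega2} is therefore analytic there.
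\end{proof}

\subsection{Quantities which have a closed form}
\label{Sec:closed}

Let $C^-=1/(1-\nu)$, as in \cite{GSNQ}. Expand $(Y-r)^{b-1}$ in \eqref{enb} and set $w=e^{-(1-\nu)t}$. Then $e^*_{n,b}$ becomes a finite linear combination of the integrals
\[
\int_0^1\frac{w^{\mu-1}\,dw}{(1-xw)^{n+b+1}}=\frac1\mu\,{}_2F_1(n+b+1,\mu;\mu+1;x),
\]
where $\mu-\ell C^-$ is a nonnegative integer for some $\ell\in\{1,\dots,b\}$. The coefficients and $x$ are rational in $\zeta$, and $x$ is not constant. Apart from finitely many points, a singularity can occur only where $\mu$ is an integer. Every $e^*_{n,b}$ is thus an $\cS$-function.

A typical job belongs to a batch of size $b$ with probability $bq_b/\E(B)$, and its conditional transform is $e^*_{n+b-1,1}$. Summing \eqref{enb} gives the $\cS$-function
\begin{align*}
W^*(s)&=\frac{(1-r^2)\zeta}{r}\int_0^\infty\frac{dt}{X-rY}\\
&=\frac{(1-r^2)\zeta(1-\nu)}{r(1-r\zeta)^2}\;{}_2F_1\Big(1,C^-;C^-+1;\Big(\frac{r-\zeta}{1-r\zeta}\Big)^2\Big).
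\end{align*}

Finally, at $s=0$ we have $y\equiv r$ and $\partial y/\partial c=-r^2(1-e^{-(1-r^2)\tau})/(1-r^2)$. Differentiating \eqref{Omega2}, and using Euler's integral and Pfaff's transformation, we obtain
\[
\E(\Omega)=\frac{1-\rho\;{}_2F_1(1,2;3-r^2;q)}{(1-q)(1-r^2)^2}.
\]
The rest of the paper shows that the factor $(X+a)^{-2}$ in \eqref{Omega}, which comes from the sum over batch sizes, rules out any such formula for $\Omega^*$.

\section{Continuation through the cut}
\label{Sec:Cont}

Let $\cQ=\{0<\arg\zeta<\pi/2\}$. Its part $|\zeta|<1$ corresponds to values of $s$ below the real axis, and its arc $|\zeta|=1$ to the right half of the cut. Its part $|\zeta|>1$ is the region reached by crossing the cut from below. We also use the coordinate
\[
\beta=\frac{1}{\nu-1},
\]
in which $\cQ$ is the half-plane $\Im\beta<0$. A point is named by either coordinate.

Setting $z=(A_2/A_1)e^{(\nu-1)t}$, $\kappa_1=1-r\zeta$ and $\kappa_2=1-r/\zeta$, we have
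\begin{equation}
\label{zform}
X=A_1e^t(1+z),\quad X'=A_1e^t(1+\nu z),\quad X-rY=A_1e^t(\kappa_1+\kappa_2z).
\end{equation}
None of $A_1$, $A_2$, $\kappa_1$, $\kappa_2$, $\kappa_1-\kappa_2$ vanishes in $\cQ$. The \emph{poles} at $\zeta$ are the zeros $t\in\C$ of $(X+a)(X-rY)$; note that $0$ is never a pole. Let $\Sigma$ be the set of $\zeta\in\cQ$ for which this product has a multiple zero. All paths below are piecewise smooth. The next lemma is proved in Appendix~\ref{AppA}.

\begin{lemma}
\label{poles}
\begin{itemize}
\item[a)] The set $\Sigma$ is locally finite in $\cQ$. At each point of $\cQ$, the function $X+a$ has at most one multiple zero, and such a zero is double.
\item[b)] Every pole can be continued analytically along every path in $\cQ\setminus\Sigma$.
\item[c)] Consider a disk in $\cQ$ which meets $\Sigma$ only at its center. A turn around the center fixes every pole, except possibly the two zeros of $X+a$ which merge into a double zero at the center.
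\end{itemize}
\end{lemma}

The term $e^t$ dominates both $1$ and $e^{\nu t}$ in the sector
\begin{equation}
\label{sector}
\frac\pi2+\arg\beta<\arg t<\frac\pi2, \qquad\text{where } \arg\beta\in(-\pi,0).
\end{equation}
In a closed subsector there is no pole of large modulus and $K=O(e^{-\Re t})$ at infinity, locally uniformly in $\zeta$. A \emph{contour} at $\zeta\in\cQ$ is a path $\gamma$ which starts from $0$, avoids the poles, and ends along a ray $\arg t=\phi$ of the sector \eqref{sector}. Contours exist at every point of $\cQ$, including those of $\Sigma$. A contour at $\zeta$ remains one nearby, and $I_\gamma=\int_\gamma K\,dt$ is analytic near $\zeta$.

For a pole $p$ at $\zeta\notin\Sigma$, let $R_p$ be the residue of $K$ at $p$, viewed as an analytic germ in $\zeta$. We consider germs of the form
\begin{equation}
\label{form}
\Psi=I_\gamma+2i\pi\sum_p m(p)R_p,
\end{equation}
where the $m(p)$ are integers and only finitely many are nonzero.

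If $\Im p>0$, let $\ind_\gamma(p)$ be the winding number around $p$ of the following closed curve: follow $\gamma$ up to a very large circle, follow this circle counterclockwise to the negative real axis, and return to $0$ along this axis. The \emph{weight} of $p$ in the expression \eqref{form} is $m(p)+\ind_\gamma(p)$.

\begin{prop}
\label{continuation}
A germ of the form \eqref{form} can be continued along every path in $\cQ\setminus\Sigma$. The result can be written in the form \eqref{form}, with any prescribed contour at the end point, in such a way that each pole which stays in the half-plane $\Im t>0$ along the path keeps its weight.
\end{prop}

\begin{proof}
Let $\gamma$ and $\gamma'$ be contours at a point outside $\Sigma$. Join them by a large arc in the sector \eqref{sector}. The residue theorem gives $I_\gamma=I_{\gamma'}+2i\pi\sum_p n(p)R_p$ with finitely many nonzero integers $n(p)$, and $n(p)=\ind_\gamma(p)-\ind_{\gamma'}(p)$ when $\Im p>0$. We may thus change the contour in \eqref{form} without changing any weight.

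Now cut the path into finitely many arcs, on each of which a single contour $\gamma$ can be used. On such an arc, $I_\gamma$ is analytic and the residues in \eqref{form} are continued by Lemma~\ref{poles}b). The index of a pole which stays in the upper half-plane is constant, since the pole crosses neither $\gamma$ nor the real axis. It remains to change the contour at the ends of the arcs.
\end{proof}

For $\zeta\in\cQ$ near a point of $(0,r)$, the positive real axis is a contour, and the corresponding integral is $\Omega^*$ by Proposition~\ref{integral}. We call \emph{branch} any continuation of this germ along a path in $\cQ\setminus\Sigma$. By Proposition~\ref{continuation}, all branches have the form \eqref{form}.

\section{Construction of converging branches}
\label{Sec:Coll}

\subsection{A pair of colliding zeros}

Seen from one of its critical points, $X$ is a multiple of the function
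\[
\varphi_\nu(x)=\frac{\nu e^x-e^{\nu x}}{\nu-1}=1-\frac{\nu}{2}x^2+O(x^3).
\]
The following lemma, proved in Appendix~\ref{AppB}, follows two roots from their collision until they are far apart.

\begin{lemma}
\label{pair}
Let $\nu_0>1$. For $\nu$ in a complex neighborhood of $\nu_0$ and all real $L\geq0$, the equation $\varphi_\nu(x)=e^{-L}$ has two roots $x^\pm(\nu,L)$, continuous in $(\nu,L)$, with the following properties. They vanish for $L=0$, and they are distinct and simple for $L>0$. The functions $x^+$ and $x^-+L$ are bounded and, uniformly in $\nu$ as $L\to\infty$,
\[
x^+\to\frac{\log\nu}{\nu-1},\qquad x^-+L\to\log\frac{\nu-1}{\nu}.
\]
\end{lemma}

\subsection{Turning around a collision}

Define
\[
\zeta_*=\max\Big(2,\frac1r,\frac1a\Big).
\]

\begin{prop}
\label{branches}
Let $\zeta_0>\zeta_*$ be real, and let $\cU\subset\{\Re\zeta>1\}$ be an open disk with center $\zeta_0$. There is a point $\beta_1$ of $(\cU\cap\cQ)\setminus\Sigma$ with the following property. For every branch $\Psi$ at $\beta_1$ and every sufficiently large odd integer $j$, some loop in $(\cU\cap\cQ)\setminus\Sigma$ changes $\Psi$ into $\Psi+\varepsilon_j$, where
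\begin{equation}
\label{eps}
\varepsilon_j(\beta)=g(\beta)\,e^{-2i\pi j\beta}\,(1+o(1)),\qquad j\to\infty,
\end{equation}
uniformly on a fixed neighborhood of $\beta_1$. The function $g$ is analytic, does not vanish and does not depend on $j$.
\end{prop}

\begin{proof}
At $\zeta_0$, the numbers $A_1$, $A_2$ and $\nu-1$ are positive, and $\beta$ takes a value $\beta_0\in(0,1/3)$. Near this point, we define with principal logarithms
\[
\Lambda(\beta)=\log\frac{A_1(\nu-1)}{a\nu}+\beta\log\frac{A_1}{\nu A_2}
=\log\frac{r\zeta-1}{a\zeta^2}+\beta\log\frac{r\zeta-1}{\zeta^3(\zeta-r)}.
\]
Both fractions lie in $(0,1)$ at $\zeta_0$, so $\Lambda(\beta_0)<0$. Choose a closed disk $\mathcal{D}=\{|\beta-\beta_0|\leq3\delta\}$ inside $\cU$, so small that on $\mathcal{D}$ all logarithms below have arguments close to positive numbers, Lemma~\ref{pair} applies, and
\begin{equation}
\label{disk}
\Re\Lambda<0,\qquad \Re\beta>0,\qquad 3|\beta|^2\leq\beta_0 .
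\end{equation}
We also choose $\delta$ so that $\beta_1=\beta_0-i\delta$ is not in $\Sigma$. Let $\mathcal{V}\subset(\mathcal{D}\cap\cQ)\setminus\Sigma$ be a closed disk with center $\beta_1$.

\smallskip
\noindent\textbf{Step 1: an arc leading to a collision.}
For odd $j$, choose an odd integer $k$ with $|k-j\beta_0|\leq1$, and set
\[
t_j=\beta\log\frac{A_1}{\nu A_2}+i\pi j\beta,\qquad L_j(\beta)=\Lambda(\beta)+i\pi(j\beta-k).
\]
We have $z=-1/\nu$ at $t_j$, and \eqref{zform} gives
\begin{equation}
\label{Xphi}
X(t_j+x)+a=a\big(1-e^{L_j}\varphi_\nu(x)\big).
\end{equation}
Uniformly on $\mathcal{D}$, we have $L_j/(i\pi j)=\beta-\beta_0+O(1/j)$. By Rouch\'e's theorem, for large $j$ and $0\leq L\leq\pi j\delta$, the equation $L_j(\beta)=L$ has exactly one root in $\mathcal{D}$. This root is simple and equals $\beta_0-iL/(\pi j)+O(1/j)$. Taking real parts in the equation gives $\pi j\,\Im\beta=\Re\Lambda-L<0$.

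These roots thus form a smooth arc $\mathcal{C}_j$ in $\mathcal{D}\cap\cQ$. We denote by $\beta_j^*$ its end $L=0$. Its other end tends to $\beta_1$.

Along $\mathcal{C}_j$, the points $p^\pm=t_j+x^\pm(\nu,L)$ are zeros of $X+a$, by \eqref{Xphi}. They are simple for $L>0$ and merge at $\beta_j^*$. Near $\beta_j^*$ we have $p^\pm-t_j\sim\pm\sqrt{2L_j/\nu}$, and $L_j$ has a simple zero. A small turn around $\beta_j^*$ therefore exchanges $p^+$ and $p^-$.

By Lemma~\ref{pair},
\[
p^+=i\pi j\beta+O(1),\qquad p^-=i\pi k+O(1)
\]
uniformly on $\mathcal{C}_j$, so both poles stay in the upper half-plane. At the end $L=\pi j\delta$, the limits in Lemma~\ref{pair} give more precisely
\begin{equation}
\label{ppm}
p^+=i\pi j\beta+\beta\log\frac{A_1}{A_2}+o(1),\qquad p^-=i\pi k+\log\frac{a}{A_1}+o(1).
\end{equation}

\smallskip
\noindent\textbf{Step 2: the two poles near $\beta_1$.}
For $t=i\pi j\beta+v$ and for $t=i\pi k+v$, the equation $X+a=0$ reads respectively
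\[
A_1e^v-A_2e^{\nu v}=-ae^{-i\pi j\beta},\qquad A_1e^v-a=A_2e^{i\pi k\nu}e^{\nu v}.
\]
The factors $e^{-i\pi j\beta}$ and $e^{i\pi k\nu}$ tend to $0$ uniformly on $\mathcal{V}$. The left-hand sides have the simple zeros $\beta\log(A_1/A_2)$ and $\log(a/A_1)$. By the implicit function theorem, each equation has a unique root near the corresponding zero, and this root is analytic on $\mathcal{V}$. In view of \eqref{ppm}, these roots continue $p^+$ and $p^-$ to $\mathcal{V}$, and \eqref{ppm} holds uniformly there.

Write the branch $\Psi$ at $\beta_1$ in the form \eqref{form}, with $\gamma$ and $m$ independent of $j$. At $\beta_1$, as $j\to\infty$,
\[
|p^\pm|\to\infty,\qquad \arg p^+\to\frac\pi2+\arg\beta_1,\qquad \arg p^-\to\frac\pi2 .
\]
The final ray of $\gamma$ lies strictly between these two directions, by \eqref{sector}. For large $j$ we thus have $m(p^\pm)=0$, $\ind_\gamma(p^+)=0$ and $\ind_\gamma(p^-)=1$. Hence $p^+$ has weight $0$ and $p^-$ has weight $1$.

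\smallskip
\noindent\textbf{Step 3: the loop.}
Fix a large $j$ and a contour $\gamma^*$ at $\beta_j^*$. Go from $\beta_1$ to the nearby end of $\mathcal{C}_j$ within $\mathcal{V}$, and then follow $\mathcal{C}_j$ to a point very close to $\beta_j^*$. We avoid the finitely many points of $\Sigma$ met on the way by small detours. These do not affect $p^\pm$, which are simple zeros of $X+a$ there.

By Proposition~\ref{continuation}, the continued germ can be written as $I_{\gamma^*}+2i\pi\sum_p m^*(p)R_p$, with $p^+$ and $p^-$ still of weights $0$ and $1$. Both poles are now close to the double zero, which is not on $\gamma^*$. They therefore have the same index, so that
\[
m^*(p^-)-m^*(p^+)=1 .
\]
Now turn once around $\beta_j^*$. The function $I_{\gamma^*}$ is analytic at $\beta_j^*$, the poles $p^\pm$ are exchanged, and all other poles are fixed by Lemma~\ref{poles}c). Returning to $\beta_1$ along the same path, we obtain $\Psi+\varepsilon_j$ with
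\[
\varepsilon_j=2i\pi\,(R_{p^+}-R_{p^-}).
\]

\smallskip
\noindent\textbf{Step 4: the residues.}
Near $p=p^\pm$, we use $X$ as a local coordinate. With $\eta=(1-r^2)\zeta/(r(1-q))$, Equation \eqref{zform} gives
\[
K\,dt=\eta\,H(z)\frac{dX}{(X+a)^2},\qquad H(z)=\frac{(1+z)^2}{(1+\nu z)(\kappa_1+\kappa_2z)}.
\]
Since $dz/dt=(\nu-1)z$, and $X'=-a(1+\nu z)/(1+z)$ at $p$,
\[
R_p=\eta\,\frac{dH}{dX}=-\frac{\eta(\nu-1)}{a}\,\frac{z(1+z)}{1+\nu z}\,H'(z).
\]
This rational function of $z$ vanishes at $0$ and has a zero of order exactly two at $-1$.

At $p^+$ we have $1+z=-ae^{-p^+}/A_1$. By \eqref{ppm}, the term $2i\pi R_{p^+}$ has the form \eqref{eps} on $\mathcal{V}$, and its modulus is of exact order $e^{-2\pi j|\Im\beta|}$.

At $p^-$ we have $z=O(e^{-\pi k\Im\nu})$. Since $\Im\nu=|\Im\beta|/|\beta|^2$, the last inequality in \eqref{disk} gives $R_{p^-}=O(e^{-3\pi j|\Im\beta|})$. This term is negligible, and \eqref{eps} follows.
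\end{proof}

\section{Nature of the batch sojourn time transform}
\label{Sec:Batch}

\subsection{Natural boundary}

We first prove a local statement, in which the coefficients are arbitrary analytic functions on a disk.

\begin{prop}
\label{local}
Let $\zeta_0$ and $\cU$ be as in Proposition~\ref{branches}. No branch $\Psi$ at a point of $(\cU\cap\cQ)\setminus\Sigma$ satisfies a nonzero algebraic differential equation with coefficients analytic in $\cU$.
\end{prop}

\begin{proof}
The existence of such an equation does not depend on which of $s$, $\zeta$ or $\beta$ is the variable of differentiation, and we use $\beta$. An equation persists under continuation in the connected set $(\cU\cap\cQ)\setminus\Sigma$. We may thus suppose that $\Psi$ is a branch at $\beta_1$.

Assume that an equation exists, and choose a nonzero polynomial $\mathcal{P}(\beta;y_0,\ldots,y_d)$ of least total degree which annihilates $\Psi$. Its degree is positive, and we take $y_d$ to be the last variable which actually occurs in it. Set
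\[
P_\ell(\beta)=\frac{\partial\mathcal{P}}{\partial y_\ell}\big(\beta;\Psi,\ldots,\Psi^{(d)}\big),\qquad 0\leq\ell\leq d .
\]
The polynomial $\partial\mathcal{P}/\partial y_d$ is nonzero and has smaller degree, so $P_d\not\equiv0$. Fix a point $\beta$ close to $\beta_1$ with $P_d(\beta)\neq0$.

The coefficients of $\mathcal{P}$ are single-valued in $\cU$. By Proposition~\ref{branches}, the function $\Psi+\varepsilon_j$ thus satisfies the same equation for every large odd $j$. Equation \eqref{eps} and Cauchy's inequalities give, at the point $\beta$,
\[
\varepsilon_j^{(\ell)}=(-2i\pi j)^\ell\,\varepsilon_j\,(1+o(1)),\qquad 0\leq\ell\leq d .
\]
Moreover, $\varepsilon_j(\beta)$ is nonzero, and it is exponentially small because $\Im\beta<0$. Taylor's formula yields
\[
0=\sum_{\ell=0}^dP_\ell\,\varepsilon_j^{(\ell)}+O\big(j^{2d}|\varepsilon_j|^2\big)=(-2i\pi j)^d\,\varepsilon_j\,\big(P_d(\beta)+o(1)\big),
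\]
which is impossible for large $j$.
\end{proof}

A meromorphic function $h_0/h_1$ on $\cU$ satisfies the equation $h_1y-h_0=0$. The case of order zero therefore gives the following result.

\begin{corol}
\label{boundary}
The half-line $s>s(\zeta_*)$ is a natural boundary for the continuation of $\Omega^*$ through the cut: no branch extends meromorphically to a disk $\cU\subset\{\Re\zeta>1\}$ centered at a real point $\zeta_0>\zeta_*$.
\end{corol}

\subsection{Absence of a closed form}

Inversion of $\Omega^*$ along the cut, as in \cite{asymp}, involves the jump
\[
\Delta\Omega^*(s)=\Omega^*(s+i0)-\Omega^*(s-i0).
\]
Let $s=s(\zeta)$ with $\zeta\in\cQ\setminus\Sigma$ and $|\zeta|=1$. This covers the right half of the cut, except for a countable set. Near such a point, $\Omega^*(s-i0)$ is a branch, and $\Omega^*(s+i0)$ is its complex conjugate for real $s$. The jump is thus an analytic germ.

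\begin{prop}
\label{main}
Let $0<q<1$ and $0<\rho<1-q$. No germ of $\Omega^*$ in the cut plane satisfies a nonzero algebraic differential equation whose coefficients are $\cS$-functions. The same holds for the above germs of $\Delta\Omega^*$.
\end{prop}

\begin{proof}
Assume that a germ of $\Omega^*$ satisfies \eqref{ADE}. Let $Z$ be the countable set of singular points of the coefficients. After a small shift, the base point is not in $Z$, and the coefficients can be continued along every path which avoids $Z$.

A plane domain with a countable set removed is connected by polygonal paths. By Corollary~\ref{cutplane}, we can thus carry the equation within the cut plane to a point $s(\zeta)\notin Z$, with $\zeta\in\cQ\setminus\Sigma$ close to a point of $(0,r)$.

Choose a real $\zeta_0>\zeta_*$ with $s(\zeta_0)\notin Z$. Join $\zeta$ to $\zeta_0$ by a polygonal path which avoids $\Sigma\cup s^{-1}(Z)$ and lies in $\cQ$ except for its end. Along this path, the coefficients continue to analytic functions on some disk $\cU$ centered at $\zeta_0$, and these are not all zero. Continuing $\Omega^*$ along the same path and stopping just before $\zeta_0$, we obtain a branch which contradicts Proposition~\ref{local}.

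For the jump, we start from the unit circle and choose the path in $|\zeta|>1$. The jump then continues as $h-\Psi$, where $\Psi$ is a branch and $h(\zeta)$ is the value at $s(\zeta)$ of the function of Corollary~\ref{cutplane}. The function $h$ is analytic in $\cU$. An equation for $h-\Psi$ thus gives a nonzero equation for $\Psi$ with coefficients analytic in $\cU$, and Proposition~\ref{local} applies again.
\end{proof}

The condition $q>0$ cannot be dropped. For $q=0$ we have $\Omega=W$, whose transform has the closed form given in Section~\ref{Sec:closed}.

\section{Conclusion}
\label{Sec:Concl}

For geometric batches, the formula of \cite{GSNQ} for the mean reduces to one hypergeometric value, and that for the Laplace transform reduces to the single integral \eqref{Omega}. This integral has no closed form in the sense of \eqref{ADE}, although $W^*$ and every conditional transform $e^*_{n,b}$ have one. The obstruction is created by averaging over the batch size, and it is present however small $q>0$ is.

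These results concern the transform and its jump. They do not exclude other representations by infinite series or definite integrals, and they leave open the differential nature of $x\mapsto\P(\Omega>x)$. It would also be interesting to know whether Proposition~\ref{main} holds for every unbounded batch size with a rational generating function.

\appendix

\section{Proof of Lemma~\ref{poles}}
\label{AppA}

\textbf{a)} By \eqref{zform}, the zeros of $X'$ and of $X-rY$ are given by $z=z_0$, with $z_0=-1/\nu$ and $z_0=-\kappa_1/\kappa_2$ respectively. In both cases they are simple, and they form a progression
\[
u_\ell=\beta\Big(\log\frac{z_0A_1}{A_2}+2i\pi\ell\Big),\qquad\ell\in\mathbb{Z},
\]
of analytic functions on the simply connected domain $\cQ$. A point belongs to $\Sigma$ if and only if $X(u_\ell)=-a$ for some term of one of the two progressions.

We have $X(u_\ell)=A_1(1+z_0)e^{u_0}e^{2i\pi\ell\beta}$, with $1+z_0\neq0$ and $\Im\beta<0$. On a compact subset of $\cQ$, the equality $X(u_\ell)=-a$ can therefore hold for only finitely many $\ell$. At a given point, it holds for at most one $\ell$ in each progression. As the zeros of $X'$ are simple, this proves the assertion on multiple zeros of $X+a$.

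It remains to check that no $X(u_\ell)$ is identically equal to $-a$. Fix $\ell$ and let $\zeta\to\infty$ with $\arg\zeta=\pi/4$. Then $u_\ell=O(|\zeta|^{-2}\log|\zeta|)$ and $A_1\sim r/\zeta$. In the first progression $z_0\to0$, so $X(u_\ell)\to0$. In the second $z_0\sim r\zeta$, so $X(u_\ell)\to r^2$. Neither limit equals $-a$, and $\Sigma$ is locally finite.

\smallskip
\textbf{b)} The zeros of $X-rY$ are analytic in $\cQ$, so we need only consider those of $X+a$. Let $\zeta$ range over a compact subset of $\cQ$, which may meet $\Sigma$. We claim that $|1+\nu z|/(1+|z|)$ is bounded below at all zeros $t$ of large modulus.

Otherwise, there is a sequence of zeros with $|t|\to\infty$ and $1+\nu z\to0$. Along it, $z$ and $1+z$ stay away from $0$ and $\infty$. The definition of $z$ then bounds $\Re((\nu-1)t)$, and the equation $A_1e^t(1+z)=-a$ bounds $\Re t$. Since $\Im\nu$ is bounded below, $t$ is bounded, a contradiction.

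As $\partial X/\partial\zeta=O\big((1+|t|)|e^t|(1+|z|)\big)$, a zero of large modulus satisfies
\[
\Big|\frac{dt}{d\zeta}\Big|=\Big|\frac{\partial X/\partial\zeta}{X'}\Big|=O(|t|).
\]
By Gronwall's inequality, a zero followed along a half-open path of finite length in the compact set remains bounded. Its cluster set at the end of the path is connected and consists of zeros of $X+a$, so it is a single zero. If the end is not in $\Sigma$, this zero is simple, and the implicit function theorem continues it further. This proves b).

\smallskip
\textbf{c)} By the same argument, a zero of $X+a$ followed along a radius of the disk converges to a zero at the center. If the limit is simple, the zero is analytic at the center and is fixed by the turn. If the limit is the double zero, Rouch\'e's theorem shows that exactly two zeros converge to it. \qed

\section{Proof of Lemma~\ref{pair}}
\label{AppB}

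The real function $\varphi_{\nu_0}$ increases from $0$ to $1$ on $(-\infty,0]$ and decreases from $1$ to $0$ on $[0,(\log\nu_0)/(\nu_0-1)]$. Its derivative vanishes only at $0$. This defines real roots $x^-(\nu_0,L)\leq0\leq x^+(\nu_0,L)$, which are simple for $L>0$. We extend them to complex $\nu$ on three ranges of $L$.

For small $L$, write $-\log\varphi_\nu(x)=x^2\psi(\nu,x)^2$, where $\psi$ is analytic near $(\nu_0,0)$ and $\psi(\nu,0)=\sqrt{\nu/2}$. The implicit function theorem solves $x\psi(\nu,x)=\pm\sqrt L$. The two roots are distinct and simple for $L>0$.

For large $L$, the root $x^+$ is obtained from the simple zero $(\log\nu)/(\nu-1)$ of $\varphi_\nu$, with $e^{-L}$ as a small parameter. For the other root, set $x=u-L$. The equation becomes
\[
\nu e^u-e^{-(\nu-1)L}e^{\nu u}=\nu-1 .
\]
The parameter $e^{-(\nu-1)L}$ tends to $0$ uniformly for $\nu$ near $\nu_0$, and the limiting equation has the simple root $u=\log((\nu-1)/\nu)$. The implicit function theorem gives both roots, together with the stated limits.

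On the remaining compact range of $L$, chosen to overlap the other two, we apply the implicit function theorem at the simple roots $x^\pm(\nu_0,L)$. By compactness, one neighborhood of $\nu_0$ serves for the whole range. If this neighborhood is small enough, local uniqueness shows that the three constructions agree on the overlaps. Boundedness follows from continuity and from the uniform limits. \qed

\end{document}
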